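\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\top}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\rmono}{r_{\mathrm{mono}}}
\newcommand{\rfree}{r_{\mathrm{free}}}
\newcommand{\ropt}{r_{\star}}

\begin{document}

\title{Non-Monotone Constraint Margins for Linear MPC with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursively feasible parallel model predictive control (MPC) uses separable constraint margins that grow along the prediction horizon. This paper asks whether they have to grow. The setting is a linear plant with box input constraints, no state constraints, a terminal equality constraint, and a horizon that may be chosen freely. We give exact formulas for the largest additive error that monotone margins and arbitrary margins can tolerate. If no mode is exponentially unstable and box-bounded errors enter through the inputs, then sawtooth-shaped margins tolerate every error level below the limit of arbitrary nonlinear feedback. Monotone margins lose a factor of order $\sqrt n$ on this class in the worst case, where $n$ is the number of states. For certain unstable single-input plants, non-monotone margins on a very long horizon tolerate errors at least $n/12$ times larger than any monotone margins or any affine feedback policy. The online problem remains a nominal quadratic program with separable bounds. An example with three states and horizon six already shows a strict gain.
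\end{abstract}

\section{Introduction}

An MPC controller can be protected against disturbances and solver errors by tightening the constraints on its predictions. Shi, Jiang, Oravec, and Houska~\cite{Shi2022} use this idea to make the parallel MPC scheme of~\cite{Jiang2021} recursively feasible. Their margin at prediction step $k$ is proportional to $1-\beta^k$ with $0<\beta<1$. Only right-hand sides are changed, so separable constraints stay separable. Their key lemma shows that an admissible state and input pair has an admissible successor after every sufficiently small error.

\bigskip
\noindent
These margins grow with $k$. So do the classical margins of~\cite{Chisci2001,Richards2006} and the optimized margins of~\cite{Parsi2022}. The reason is the common method of proof: the old plan is shifted by one step, and the margin that this releases pays for a linear correction of the error. Recursive feasibility itself does not require the shifted plan to remain feasible. It only requires some plan to exist~\cite{Kerrigan2001}. The closest earlier work on this point is~\cite{Parsi2023}, which designs tightenings directly from one-step feasibility conditions. It is also known that nonlinear feedback can reject persistent disturbances better than linear feedback~\cite{Stoorvogel1995}. We are not aware of a result that determines what the monotonicity of the margins costs, or how much of the advantage of nonlinear feedback can be obtained by changing right-hand sides alone.

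\bigskip
\noindent
The present paper studies both questions for plants with box input constraints, no state constraints, and a terminal equality constraint. A design is measured by the largest error that it tolerates, with no limit on the horizon. There are three main findings.
\begin{enumerate}
\item The optimal tolerances of monotone and of arbitrary margins obey the same dual formula, with the peak of a sequence in the first case and its total ascent in the second (Theorem~\ref{thm::dual}). Monotone margins already match all affine policies, including those optimized online as in~\cite{Goulart2006} (Proposition~\ref{prop::affine}).
\item If no mode is exponentially unstable and box-bounded errors enter through the inputs, then non-monotone margins have the same optimal tolerance as arbitrary nonlinear feedback. Other zonotopic errors can be covered by adding virtual inputs (Theorem~\ref{thm::optimal}). On this class, monotonicity costs a factor of at most $\sqrt n$, and this order is attained.
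\item For suitable unstable plants with Euclidean errors, monotonicity costs a factor of at least $n/12$, even with a single input (Theorem~\ref{thm::gain}). There are also unstable plants on which all margins lose a factor of at least $n/24$ against nonlinear feedback (Theorem~\ref{thm::limit}).
\end{enumerate}
A gain of order $\sqrt n$ is achieved with a horizon of order $n^{3/2}$. Our construction for the gain of order $n$ uses a horizon that is at least exponential in $n$.

\subsection*{Outline}
Section~\ref{sec::setting} introduces the MPC problem and its error tolerances. Section~\ref{sec::feasibility} characterizes recursive feasibility for arbitrary margins. Section~\ref{sec::main} contains the constructions of non-monotone margins, and Section~\ref{sec::case} works out an example in closed form.

\subsection*{Notation}
Absolute values and inequalities of vectors are componentwise. The Euclidean norm is $\Vert\cdot\Vert$, its unit ball is $\mathbb B$, and $\oplus$ is the Minkowski sum. The $i$-th column of $B$ is $B_i$, and $[-b,b]$ is the box $\{u : |u|\le b\}$. We write $(a)_+=\max\{a,0\}$. A quotient with denominator zero is $+\infty$.

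\section{MPC with Time-Varying Margins}
\label{sec::setting}

We consider the plant
\begin{equation}
x^+=Ax+Bu+w,\qquad |u|\le d,\qquad w\in r\mathbb W,
\end{equation}
with $x\in\mathbb R^n$ and $d>0$. The error set $\mathbb W=-\mathbb W$ is nonempty, compact, and convex, with support function $h(p)=\max_{w\in\mathbb W}p^\tr w$.

Throughout the paper, $(A,B)$ is controllable and all eigenvalues of $A$ have modulus at least one. Every stabilizable plant reduces to this case. Its asymptotically stable modes remain bounded under all admissible inputs, so they can be split off and left out of the terminal constraint.

\subsection{Schedules and admissible sets}

A \emph{schedule} is a sequence $b=(b_k)_{k\ge0}$ with $0\le b_k\le d$ and $b_k=0$ for $k\ge N$, where the horizon $N$ is finite but arbitrary. Its margin at step $k$ is $d-b_k$. The schedule is \emph{monotone} if $b_0\ge b_1\ge\ldots$, that is, if the margins never shrink. The associated MPC problem is
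\begin{equation}
\label{eq::mpc}
\min_{x,u}\ \sum_{k=0}^{N-1}\left(x_k^\tr Qx_k+u_k^\tr Ru_k\right)
\quad\text{s.t.}\quad
\left\{
\begin{aligned}
&x_{k+1}=Ax_k+Bu_k,\\
&|u_k|\le b_k\quad(0\le k<N),\\
&x_0=\hat x,\quad x_N=0.
\end{aligned}
\right.
\end{equation}
For every schedule, all constraints other than the dynamics are separable. Let $\mathcal A(b)$ be the set of first pairs $(x_0,u_0)$ of feasible trajectories of~\eqref{eq::mpc}, with $\hat x$ ranging over $\mathbb R^n$. The following property is the conclusion of~\cite[Lemma~2]{Shi2022}, transferred to this setting.

\begin{definition}
A schedule $b$ \emph{tolerates} $r\ge0$ if, for all $(x,u)\in\mathcal A(b)$ and $w\in r\mathbb W$, there is a $u^+$ with $(Ax+Bu+w,u^+)\in\mathcal A(b)$.
\end{definition}

\subsection{Error tolerances}

Let $\rfree$ be the supremum of the values $r$ tolerated by some schedule, and let $\rmono$ be the same supremum over monotone schedules. Let $\ropt$ be the supremum of the values $r$ for which a nonempty bounded set $\mathbb S$ satisfies
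\begin{equation}
\label{eq::rci}
\forall x\in\mathbb S\quad\exists u\in[-d,d]:\qquad \{Ax+Bu\}\oplus r\mathbb W\subseteq\mathbb S .
\end{equation}
If any causal controller keeps the state uniformly bounded, its reachable states form such a set. Thus $\ropt$ is the limit of nonlinear feedback. The feasible set of~\eqref{eq::mpc} is bounded, and it satisfies~\eqref{eq::rci} whenever $b$ tolerates $r$. Hence
\[
\rmono\le\rfree\le\ropt .
\]

\section{Zonotopes and Feasibility}
\label{sec::feasibility}

\subsection{An exact feasibility condition}

For $p\in\mathbb R^n$, put $p^{(k)}\defeq(A^{-k})^\tr p$ and
\begin{equation}
G_b(p)\defeq\sum_{k\ge0}\sum_i\,(b_{k,i}-b_{k+1,i})\,\bigl|p^\tr A^{-k-1}B_i\bigr| .
\end{equation}

\begin{lemma}
\label{lem::exact}
A schedule $b$ tolerates $r$ if and only if $G_b(p)\ge r\,h(p)$ for all $p\in\mathbb R^n$.
\end{lemma}

\textit{Proof.} The terminal constraint is equivalent to $x_0=-\sum_kA^{-k-1}Bu_k$. Therefore, the sets of states $x$ and of nominal successors $Ax+Bu$ with $(x,u)\in\mathcal A(b)$ are
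\[
\mathbb F=\bigoplus_{k\ge0}A^{-k-1}B[-b_k,b_k],
\qquad
\mathbb F^+=\bigoplus_{k\ge0}A^{-k-1}B[-b_{k+1},b_{k+1}] .
\]
The schedule tolerates $r$ exactly when $\mathbb F^+\oplus r\mathbb W\subseteq\mathbb F$. These sets are compact and convex, and $G_b$ is the difference of the support functions of $\mathbb F$ and $\mathbb F^+$.\qed

\bigskip
\noindent
The condition is linear in $b$, so the schedules that tolerate a given $r$ form a convex set. For monotone $b$, the function $G_b$ is the support function of a zonotope. Dropping monotonicity allows generators with negative weights, as in the passage from zonoids to generalized zonoids~\cite{Schneider2014}.

The next lemma shows that it is enough to satisfy the condition approximately on the subspace
\[
\mathbb V\defeq\Bigl\{p\in\mathbb R^n \Bigm| \sup_{k\ge0}\Vert p^{(k)}\Vert<\infty\Bigr\}.
\]
By controllability, we can fix a constant $c>0$ with
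\begin{equation}
\label{eq::c}
\frac1n\sum_{k=0}^{n-1}\sum_id_i\bigl|p^\tr A^{-k-1}B_i\bigr|\ge4c\Vert p\Vert\qquad\text{for all }p .
\end{equation}

\begin{lemma}
\label{lem::complete}
Let $0<\delta<1$. Let $f:\mathbb R^n\to\mathbb R$ be continuous and positively homogeneous, with $f(p)\ge-c\delta\Vert p\Vert$ on $\mathbb V$. Then there is a monotone schedule $b'$ with $b'_0\le\delta d$ and $f+G_{b'}\ge0$ on $\mathbb R^n$.
\end{lemma}

\textit{Proof.} Let $a^t$ be the schedule that equals $d$ up to step $t$ and then falls linearly to zero in $n$ steps. By~\eqref{eq::c}, $G_{a^t}(p)\ge4c\Vert p^{(t)}\Vert$. The function $f_1=f+\frac\delta2G_{a^0}$ is positive on $\mathbb V\setminus\{0\}$. Hence the compact set $\mathbb K$ of unit vectors with $f_1(p)\le0$ does not meet $\mathbb V$.

If $p\notin\mathbb V$, the Jordan form of $A$ shows that $\Vert p^{(t)}\Vert$ grows at least linearly in $t$. The continuous functions
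\[
g_J(p)=\sum_{t=1}^J\frac{G_{a^t}(p)}{t(t+1)}
\]
thus increase to $+\infty$ at every point of $\mathbb K$. For each level $\Lambda$, the open sets $\{g_J>\Lambda\}$ are nested and cover $\mathbb K$, so the divergence is uniform on $\mathbb K$. For large $J$, the schedule
\[
b'=\frac\delta2\,a^0+\frac\delta2\sum_{t=1}^J\frac{a^t}{t(t+1)}
\]
has the required properties.\qed

\begin{remark}
\label{rem::convergence}
For a non-monotone schedule the shifted plan may be infeasible, so the usual proof that the optimal cost decreases does not apply. Convergence can instead be enforced by scaling. Let $r<\rfree$. Mixing a schedule of larger tolerance with $a^0$ gives $G_b\ge rh+\eta\Vert\cdot\Vert$ for some $\eta>0$. If $\mathbb F\subseteq D\mathbb B$, it follows that $\mathbb F^+\oplus r\mathbb W\subseteq\lambda\mathbb F$ with $\lambda=D/(D+\eta)<1$. Suppose that the plant starts in $\mathbb F$, the schedule $\lambda^tb$ is used at time $t$, and the error at that time lies in $\lambda^tr\mathbb W$. Then the state at time $t$ lies in $\lambda^t\mathbb F$, whichever feasible inputs are applied.
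\end{remark}

\subsection{Optimal tolerances}

For a probability measure $\nu$ on the unit sphere of $\mathbb V$, define the sequences
\[
\varphi_i^\nu(k)\defeq\int\bigl|p^\tr A^{-k-1}B_i\bigr|\,\mathrm d\nu(p),\qquad k\ge0 .
\]
The \emph{total ascent} of a nonnegative sequence is
\[
\operatorname{asc}(\varphi)\defeq\varphi(0)+\sum_{k\ge1}\bigl(\varphi(k)-\varphi(k-1)\bigr)_+\ \in[0,\infty].
\]

\begin{theorem}
\label{thm::dual}
With both infima taken over all such measures,
\[
\rmono=\inf_\nu\frac{\sum_id_i\,\sup_k\varphi_i^\nu(k)}{\int h\,\mathrm d\nu},
\qquad
\rfree=\inf_\nu\frac{\sum_id_i\,\operatorname{asc}(\varphi_i^\nu)}{\int h\,\mathrm d\nu}.
\]
\end{theorem}

\textit{Proof.} Put $\varphi_i^\nu(-1)=0$. Summation by parts gives
\[
\int G_b\,\mathrm d\nu=\sum_{k,i}(b_{k,i}-b_{k+1,i})\,\varphi_i^\nu(k)
=\sum_{k,i}b_{k,i}\bigl(\varphi_i^\nu(k)-\varphi_i^\nu(k-1)\bigr).
\]
By the first expression, the supremum over monotone schedules is the first numerator. By the second expression, the supremum over all schedules is the second numerator. Integrating the inequality of Lemma~\ref{lem::exact} shows that each tolerance is at most the corresponding infimum.

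Conversely, let $r\ge0$ be smaller than one of the infima, and let $b$ range over the corresponding convex class of schedules. The function $\int(G_b-rh)\,\mathrm d\nu$ is affine in each argument and continuous in $\nu$, which ranges over a weak-$*$ compact convex set. Under these conditions, Fan's minimax theorem~\cite{Fan1953} allows supremum and minimum to be exchanged:
\[
\sup_b\min_\nu\int(G_b-rh)\,\mathrm d\nu=\min_\nu\sup_b\int(G_b-rh)\,\mathrm d\nu\ge0 .
\]
For every $\delta\in(0,1)$, some $b$ in the class therefore satisfies $G_b-rh\ge-c\delta\Vert\cdot\Vert$ on $\mathbb V$. Apply Lemma~\ref{lem::complete} to $f=(1-\delta)(G_b-rh)$. The schedule $(1-\delta)b+b'$ belongs to the same class and tolerates $(1-\delta)r$.\qed

\subsection{Comparison with affine feedback}

\begin{proposition}
\label{prop::affine}
Suppose that, from some initial state, a policy
\[
u_t=\bar u_t+\sum_{s=0}^{t-1}\Psi_{t,s}w_s
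\]
satisfies $|u_t|\le d$ and keeps the state bounded, uniformly over $t$ and over all error sequences in $r\mathbb W$. Then $r\le\rmono$.
\end{proposition}

\textit{Proof.} Write $x_t=\bar x_t+\sum_{s<t}\Phi_{t,s}w_s$. Put $a_{t,s}=\max_{w\in r\mathbb W}|\Psi_{t,s}w|$, taken componentwise, and $\xi_{t,s}=\max_{w\in r\mathbb W}\Vert\Phi_{t,s}w\Vert$. Since $\mathbb W$ is symmetric, we have $\sum_sa_{t,s}\le d$. The same argument, applied to each state coordinate, bounds $\sum_s\xi_{t,s}$ uniformly in $t$. For $s<T$, the dynamics give
\[
w=A^{s+1-T}\Phi_{T,s}w-\sum_{t=s+1}^{T-1}A^{s-t}B\Psi_{t,s}w .
\]
Let $C$ bound $\Vert p^{(k)}\Vert$ for all $k\ge0$ and all unit vectors $p\in\mathbb V$. Multiply by $p^\tr$, maximize over $w\in r\mathbb W$, and integrate to obtain
\[
r\int h\,\mathrm d\nu\le C\xi_{T,s}+\sum_{t=s+1}^{T-1}\sum_i a_{t,s,i}\,\sup_k\varphi_i^\nu(k).
\]
Averaging over $s=0,\ldots,T-1$ and letting $T\to\infty$ gives $r\int h\,\mathrm d\nu\le\sum_id_i\sup_k\varphi_i^\nu(k)$. The claim follows from Theorem~\ref{thm::dual}.\qed

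\bigskip
\noindent
The gain $K$ of~\cite{Shi2022} defines such a policy, since it keeps the state in the contractive ellipsoid. So does any feasible affine plan that ends in a terminal set that is robustly invariant and admissible under a stabilizing linear gain, as in~\cite{Chisci2001,Goulart2006}. An error level above $\rmono$ is therefore out of reach for these designs, whatever their horizon.

\section{Non-Monotone Margins with Recursive Feasibility Guarantees}
\label{sec::main}

\subsection{Plants without exponentially unstable modes}

In this subsection, all eigenvalues of $A$ lie on the unit circle. Jordan blocks, and thus chains of integrators, are allowed.

On $\mathbb V$, the map $p\mapsto p^{(1)}$ is power bounded with unimodular eigenvalues. Hence $\mathbb V$ has a basis matrix $\Pi$ with $\Pi^\tr A=\bar A\Pi^\tr$ and $\bar A$ orthogonal. Restricting $p$ to $\mathbb V$ amounts to passing to the controllable plant $(\bar A,\Pi^\tr B)$ with error set $\Pi^\tr\mathbb W$.

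The closure of the powers of $\bar A$ is a compact group. By Weyl's theorem, both the positive and the negative powers are equidistributed in it. In particular, the means
\[
\langle g(k)\rangle\defeq\lim_{N\to\infty}\frac1N\sum_{k=1}^Ng(k)
\]
that occur below exist, with uniform convergence on the unit sphere of $\mathbb V$. Moreover, $\bar A^{\,T}\to I$ along some sequence of integers $T\to\infty$. For $p\in\mathbb V$ and $e\in\mathbb R^n$, we put
\[
\mu(p,e)\defeq\bigl\langle|p^\tr A^{-k}e|\bigr\rangle .
\]
Such means also describe the limit shape of the reachable sets of oscillators~\cite{Fedorov2016}.

\begin{lemma}
\label{lem::necessary}
If a nonempty bounded set satisfies~\eqref{eq::rci}, then
\[
r\,\bigl\langle h(p^{(k)})\bigr\rangle\le\sum_id_i\,\mu(p,B_i)\qquad\text{for all }p\in\mathbb V.
\]
\end{lemma}

\textit{Proof.} Let $\sigma$ be the support function of the set. Testing~\eqref{eq::rci} with $p^{(k)}$ gives
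\[
\sigma(p^{(k-1)})+r\,h(p^{(k)})\le\sigma(p^{(k)})+\sum_id_i|p^\tr A^{-k}B_i| .
\]
Average over $k=1,\ldots,N$ and let $N\to\infty$. The terms with $\sigma$ telescope, and they are bounded because $p\in\mathbb V$.\qed

\bigskip
\noindent
This condition only compares averages, whereas Lemma~\ref{lem::exact} involves the error in its present direction. A sawtooth schedule closes the gap. It drops whenever the free motion returns to that direction, and it recovers slowly in between.

\begin{theorem}
\label{thm::optimal}
Let all eigenvalues of $A$ lie on the unit circle, and let $\mathbb W=E[-1,1]^q$ be a zonotope. Then
\begin{equation}
\label{eq::ropt}
\ropt=\inf_{p\in\mathbb V}\frac{\sum_id_i\,\mu(p,B_i)}{\sum_j\mu(p,E_j)} .
\end{equation}
\begin{enumerate}
\item[(a)] If the errors enter through the inputs, $E=B\operatorname{diag}(\varepsilon)$ with $\varepsilon\ge0$, then $\rfree=\ropt$.
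\item[(b)] For general $E$, add virtual inputs to the prediction model, so that $x_{k+1}=Ax_k+Bu_k+Ev_k$. Every $r<\ropt$ is then tolerated with time-varying box bounds on $u_k$ and $v_k$ that enforce $|u_k|\le d$ and $v_0=0$.
\end{enumerate}
In both cases and for every $r<\ropt$, the feasible set can be made to contain any given bounded set.
\end{theorem}

\textit{Proof.} Let $\bar r$ be the infimum in~\eqref{eq::ropt}. Since $h(p)=\sum_j|p^\tr E_j|$, Lemma~\ref{lem::necessary} gives $\ropt\le\bar r$. Fix $r<\bar r$ and $\delta\in(0,\frac12)$ with $r\le(1-2\delta)\bar r$.

For positive integers $J$ and $T$, put $N=JT$ and
\[
s_k=\frac{k\bmod T}{N}\quad(k<N),\qquad s_k=0\quad(k\ge N).
\]
Then $s_0=0$ and $0\le s_k\le1/J$. For $k<N$, the difference $s_k-s_{k+1}$ equals $\frac1J-\frac1N$ if $T$ divides $k+1$, and $-\frac1N$ otherwise. Consequently,
\begin{equation}
\label{eq::saw}
\sum_k(s_k-s_{k+1})|p^\tr A^{-k-1}e|
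=\frac1J\sum_{l=1}^J|p^\tr A^{-lT}e|-\frac1N\sum_{k=1}^N|p^\tr A^{-k}e| .
\end{equation}
Keep $J$ fixed and let $T\to\infty$ with $\bar A^{\,T}\to I$. The right-hand side tends to $|p^\tr e|-\mu(p,e)$, uniformly on the unit sphere of $\mathbb V$.

For~(b), bound the real inputs by $(1-2\delta)(1-k/N)_+\,d$ and every virtual input by $rs_k$. Let $G$ be the function of Lemma~\ref{lem::exact} for these bounds and the input matrix $[B\ E]$. By~\eqref{eq::saw}, $G-rh$ tends uniformly on the unit sphere of $\mathbb V$ to
\[
(1-2\delta)\sum_id_i\,\mu(p,B_i)-r\sum_j\mu(p,E_j)\ \ge\ 0 .
\]
For large $T$, Lemma~\ref{lem::complete} applies to $f=G-rh$. Adding the resulting $b'$ to the bounds of the real inputs keeps them below $d$ and yields a design that tolerates $r$. Because $v_0=0$, no virtual input is ever applied. The feasible set therefore satisfies~\eqref{eq::rci} for the original plant. This proves~(b) and~\eqref{eq::ropt}.

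For~(a), choose $J$ with $r\varepsilon/J\le\delta d$, and use no virtual inputs. The schedule
\begin{equation}
b_k=(1-2\delta)(1-k/N)_+\,d+r\,s_k\,\varepsilon\ \le\ (1-\delta)d
\end{equation}
has $G_b=G$, so $b+b'$ is a schedule that tolerates $r$.

Finally, in both cases the support function of the feasible set is at least
\[
\frac{1-2\delta}{2}\sum_{0\le k\le N/2}\sum_id_i|p^\tr A^{-k-1}B_i| .
\]
For $p\ne0$, the vectors $p^{(k)}$ stay bounded away from zero. By~\eqref{eq::c}, these sums increase to $+\infty$ with $N$. As in Lemma~\ref{lem::complete}, the divergence is uniform on the unit sphere, which proves the last claim.\qed

\bigskip
\noindent
Zonotopes approximate ellipsoids arbitrarily well~\cite{Schneider2014}, so part~(b) also covers the Euclidean error bound of~\cite{Shi2022} with an arbitrarily small loss. Part~(a) matters when the error on some channel exceeds that channel's own bound, so that it cannot be cancelled there alone.

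The next result limits what monotone margins can lose on this class. Its proof adapts Lewis' change of density~\cite{Lewis1978}.

\begin{proposition}
\label{prop::sqrt}
If all eigenvalues of $A$ lie on the unit circle, then $\ropt\le\sqrt n\,\rmono$.
\end{proposition}

\textit{Proof.} Let $\bar r>0$ admit a nonempty bounded set with~\eqref{eq::rci}, and let $r<\bar r/\sqrt n$. Until the last step, only $p\in\mathbb V$ is involved. We thus work with the reduced plant, write $(A,B,h)$ for its data, and discard zero columns of $B$. In particular, $A$ is orthogonal and has dimension at most $n$.

Put $\Gamma_i=\langle A^{-k}B_i(A^{-k}B_i)^\tr\rangle$. These matrices are nonzero, positive semidefinite, and commute with $A$. Their sum is positive definite by controllability. With $S=\sum_i\omega_i\Gamma_i$, the function
\[
\log\det S+\sum_id_i^2/\omega_i
\]
tends to $+\infty$ as $\omega$ leaves compact subsets of the open positive orthant. Take a minimizer and put $z_i=S^{-1}B_i$. Stationarity gives
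\[
z_i^\tr Sz_i=\operatorname{tr}(S^{-1}\Gamma_i)=d_i^2/\omega_i^2,
\qquad\text{and hence}\qquad
\sum_id_i^2/\omega_i\le n .
\]
The identity $I=\sum_i\omega_i\langle A^{-k}B_i(A^{-k}z_i)^\tr\rangle$ implies
\begin{equation}
\label{eq::lewis1}
h(p)\le\sum_i\omega_i\bigl\langle h(A^{-k}z_i)\,|p^\tr A^{-k}B_i|\bigr\rangle .
\end{equation}
Positive and negative powers of $A$ give the same means. Thus, by Lemma~\ref{lem::necessary} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq::lewis2}
\bar r\,\bigl\langle h(A^{-k}z_i)\bigr\rangle
\le\sum_jd_j\sqrt{z_i^\tr\Gamma_jz_i}
\le\sqrt n\sqrt{z_i^\tr Sz_i}=\sqrt n\,\frac{d_i}{\omega_i}.
\end{equation}
Define a monotone sequence $b$ by $b_N=0$ and $b_{k,i}-b_{k+1,i}=r\omega_ih(A^{-k-1}z_i)/N$ for $k<N$. By~\eqref{eq::lewis2}, there is a $\delta>0$ with $b_0\le(1-\delta)d$ for all large $N$. By~\eqref{eq::lewis1}, $G_b-rh\ge-c\delta\Vert\cdot\Vert$ on $\mathbb V$ for all large $N$. Lemma~\ref{lem::complete}, applied to the original plant, completes $b$ to a monotone schedule that tolerates $r$.\qed

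\subsection{Exponentially unstable plants}

Unstable plants allow a larger gain, because the same margin can be used again on each of many time scales. The construction relies on the following inequality. For $F\in\mathbb C^m$, let
\[
\Vert F\Vert_\circ\defeq\mathbb E\Bigl|\operatorname{Re}\sum_jF_j\zeta_j\Bigr|=\frac2\pi\,\mathbb E\Bigl|\sum_jF_j\zeta_j\Bigr| ,
\]
where the $\zeta_j$ are independent and uniform on the unit circle. Let $e_j$ be the $j$-th unit vector, and let $\alpha_{>j}$ be the vector $\alpha$ with its first $j$ entries replaced by zero.

\begin{lemma}
\label{lem::steinhaus}
For all $\alpha,\beta\in\mathbb C^m$,
\[
\Vert\alpha\Vert_\circ+\sum_{j=1}^m\Bigl(\Vert\alpha_{>j}+\beta_je_j\Vert_\circ-\Vert\alpha_{>j}\Vert_\circ\Bigr)
\ge\frac{\sqrt2}{\pi}\sqrt{\Vert\alpha\Vert^2+\Vert\beta\Vert^2}.
\]
\end{lemma}

\textit{Proof.} For $0\le t\le1$, Parseval's identity for $(1+t\zeta)^{1/2}$ gives
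\[
\mathbb E|1+t\zeta|\ge1+t^2/4\ge\sqrt{1+t^2/2}.
\]
By symmetry, $\mathbb E|y+z\zeta|\ge\sqrt{|y|^2+|z|^2/2}$ for all $y,z\in\mathbb C$. This is a case of Weissler's inequality~\cite{Weissler1980}. Put $c_0=\sqrt2/\pi$. Conditioning and Jensen's inequality yield
\begin{equation}
\label{eq::convex}
\Vert F+ze_j\Vert_\circ^2\ge\Vert F\Vert_\circ^2+c_0^2|z|^2\qquad\text{whenever }F_j=0 .
\end{equation}
Let $a=\Vert\alpha\Vert_\circ$. Repeated use of~\eqref{eq::convex} shows that $a\ge c_0\Vert\alpha\Vert$ and $a\ge\Vert\alpha_{>j}\Vert_\circ$. Since $\sqrt{y^2+t}-y$ is nonincreasing in $y\ge0$, the $j$-th summand is at least $\psi(c_0^2|\beta_j|^2)$, where $\psi(t)=\sqrt{a^2+t}-a$. The function $\psi$ is concave with $\psi(0)=0$, hence subadditive. The left-hand side is therefore at least $\sqrt{a^2+c_0^2\Vert\beta\Vert^2}$.\qed

\begin{theorem}
\label{thm::gain}
For every $n=4m$, there is a single-input plant with $n$ states, all of them unstable, such that for $d=1$ and $\mathbb W=\mathbb B$ some schedule tolerates $2/9$, while $\rmono\le2/(\pi m)$. In particular,
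\[
\rfree\ge\frac{n}{12}\,\rmono .
\]
\end{theorem}

\textit{Proof.} \emph{The plant.} Choose $\theta_1,\ldots,\theta_m$ such that these numbers and $2\pi$ are rationally independent. For a large integer $L$, put $\rho_l=\exp(-L^{1-2l})$, so that $0<\rho_1<\rho_2<\ldots<1$. On $\mathbb C^{2m}\cong\mathbb R^n$, let $A^{-1}$ be block diagonal with blocks
\[
e^{\mathrm i\theta_j}
\begin{bmatrix}\rho_{2j-1}&0\\ \rho_{2j}-\rho_{2j-1}&\rho_{2j}\end{bmatrix},
\qquad j=1,\ldots,m,
\]
and let $A^{-1}B=(1,0,\ldots,1,0)^\tr$. Write $p^\tr x=\operatorname{Re}\sum_j(\alpha_jx_{2j-1}+\beta_jx_{2j})$, so that $\Vert p\Vert^2=\Vert\alpha\Vert^2+\Vert\beta\Vert^2$. Induction on $k$ gives
\begin{equation}
\label{eq::profile}
\begin{aligned}
p^\tr A^{-k-1}B&=\operatorname{Re}\sum_jF_j(k)e^{\mathrm i\theta_jk},\\
F_j(k)&=\alpha_j\rho_{2j-1}^k+\beta_j\bigl(\rho_{2j}^k-\rho_{2j-1}^k\bigr).
\end{aligned}
\end{equation}
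The $n$ eigenvalues of the real matrix $A^{-1}$ are distinct, and this sequence vanishes only for $p=0$. Thus the plant is controllable.

\emph{The schedule.} Consider the windows $I_l=\{L^{2l},\ldots,L^{2l}+T-1\}$ for $l=0,\ldots,2m-1$. They are disjoint when $L$ is large compared with $T$. Put $b_0=1$ and
\[
b_k-b_{k+1}=
\begin{cases}
+1/(2T)&\text{for }k\in I_0,I_1,I_3,\ldots,I_{2m-1},\\
-1/(2T)&\text{for }k\in I_2,I_4,\ldots,I_{2m-2},\\
0&\text{otherwise.}
\end{cases}
\]
The bound first falls from $1$ to $\frac12$, then alternates between $0$ and $\frac12$, and ends at $0$. So $b$ is a schedule.

Let $\eta>0$. By Weyl's theorem, we can fix $T$ such that, for all $F\in\mathbb C^m$, the average of $|\operatorname{Re}\sum_jF_je^{\mathrm i\theta_jk}|$ over $k=0,\ldots,T-1$ differs from $\Vert F\Vert_\circ$ by at most $\eta\Vert F\Vert$. The same holds on any $T$ consecutive integers, since both norms ignore the phases of the $F_j$.

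Now let $L\to\infty$. Uniformly for $k\in I_l$, we have $\rho_i^k\to0$ if $i\le l$ and $\rho_i^k\to1$ if $i>l$. Hence, uniformly for $\Vert p\Vert\le1$,
\[
F(k)\to
\begin{cases}
\alpha&\text{on }I_0,\\
\alpha_{>j}+\beta_je_j&\text{on }I_{2j-1},\\
\alpha_{>j}&\text{on }I_{2j}.
\end{cases}
\]
Recall that $\alpha_{>m}=0$. For large $L$, the quantity $2G_b(p)$ thus differs from the left-hand side in Lemma~\ref{lem::steinhaus} by at most $4m\eta\Vert p\Vert$. Since $\sqrt2/(2\pi)>2/9$, a small $\eta$ gives $G_b(p)\ge\frac29\Vert p\Vert$. By Lemma~\ref{lem::exact}, $b$ tolerates $2/9$.

\emph{Monotone schedules.} Here $\mathbb V=\mathbb R^n$. Let $\nu$ be the law of the unit vector with $\alpha=0$ and $\beta=\zeta e_j$, where $j$ is uniform in $\{1,\ldots,m\}$ and $\zeta$ is independent and uniform on the unit circle. By~\eqref{eq::profile},
\[
\varphi^\nu(k)=\frac{2}{\pi m}\sum_{j=1}^m\bigl(\rho_{2j}^k-\rho_{2j-1}^k\bigr)\le\frac2{\pi m},
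\]
because the summands are lengths of non-overlapping subintervals of $[0,1]$. Theorem~\ref{thm::dual} gives $\rmono\le2/(\pi m)$. Finally, $\pi m/9\ge n/12$.\qed

\bigskip
\noindent
This schedule recovers its margin in the gaps between the time scales of the plant. If a second plant fills those gaps, no schedule can do well.

\begin{theorem}
\label{thm::limit}
For every $n=8m$, there is an unstable plant with $n$ states, two inputs, $d=(1,1)$, and $\mathbb W=\mathbb B$ such that $\ropt\ge1/9$ and $\rfree\le1/(\pi m)$. In particular, $\ropt\ge\frac n{24}\,\rfree$.
\end{theorem}

\textit{Proof.} Take the plant of Theorem~\ref{thm::gain} and a copy in which every $\rho_l$ is replaced by $\rho_{l+1}$. With $I_{l+1}$ in place of $I_l$, the same proof gives a schedule for the copy that tolerates $2/9$, again for all large $L$. Drive the first plant by $(u_1+u_2)/2$ and the second by $(u_1-u_2)/2$. These two signals can be chosen independently in $[-\frac12,\frac12]$. The product of the two feasible sets, scaled by $\frac12$, therefore satisfies~\eqref{eq::rci} with $r=1/9$.

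Let $\nu$ be the equal mixture of the measures from the proof of Theorem~\ref{thm::gain} for the two plants, with $p$ vanishing on the other plant. The two sums telescope, and for $i=1,2$ we obtain
\[
\varphi_i^\nu(k)=\frac1{2\pi m}\bigl(\rho_{2m+1}^k-\rho_1^k\bigr).
\]
The bracket starts at zero, and its increment at step $k$ is at most $\rho_1^{k-1}-\rho_1^k$. Its total ascent is thus at most one. Theorem~\ref{thm::dual} gives $\rfree\le1/(\pi m)$, and $\pi m/9>n/24$.\qed

\begin{remark}
The gap persists for errors that enter through the inputs. Replace $\mathbb B$ by a zonotope $E[-1,1]^q$ that lies between $(1-\eta)\mathbb B$ and $\mathbb B$, and append the columns of $E$ to $B$ with input bounds $\eta$. For the same $\nu$, each new sequence $\varphi_i^\nu$ decays exponentially and has finite ascent. After fixing $E$ for a small $\eta$ and then decreasing the new input bounds, Theorem~\ref{thm::dual} still gives $\ropt\ge\frac n{24}\,\rfree$. The spectral assumption of Theorem~\ref{thm::optimal}(a) therefore cannot be dropped.
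\end{remark}

\section{Case Study}
\label{sec::case}

Consider a ring of $n\ge3$ cells whose contents advance by one cell per step, so that $A$ is the cyclic shift and $A^n=I$. A local actuator with column $B_0=e_1$ and bound $d_0$ acts on the first cell. The error enters at the same place, $\mathbb W=[-1,1]\,e_1$. There are $M$ further actuators, each with a column in $\{-1,1\}^n$ and bound $1/M$. The point mass $\nu$ at $p=e_1$ in Theorem~\ref{thm::dual} gives
\begin{equation}
\label{eq::ringmono}
\rmono\le d_0+1 .
\end{equation}

\bigskip
\noindent
First, let $n=3$ and $d_0=1$, and use the $M=4$ columns $(1,\pm1,\pm1)^\tr$. Take the horizon $N=6$ and leave these four inputs untightened. Bound the local input by
\[
(b_{0,0},\ldots,b_{5,0})=\bigl(1,\ 1,\ 1,\ 0,\ \tfrac12,\ 1\bigr).
\]
Then
\[
G_b(p)=2|p_1|-\tfrac12\bigl(|p_2|+|p_3|\bigr)+\tfrac14\sum_{\pm,\pm}|p_1\pm p_2\pm p_3| .
\]
The four absolute values in the last sum are $\Vert p\Vert_1$ and $\bigl|\Vert p\Vert_1-2|p_j|\bigr|$ for $j=1,2,3$. They add up to at least $2\Vert p\Vert_1$, so $G_b(p)\ge\frac52|p_1|$. The schedule tolerates $r=5/2$. Lemma~\ref{lem::necessary} with $p=(1,1,1)^\tr$ shows that no controller tolerates more. By~\eqref{eq::ringmono} and Proposition~\ref{prop::affine}, no monotone schedule and no affine policy gets beyond $r=2$.

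\bigskip
\noindent
For general $n$, choose the $M$ columns such that a uniformly drawn column has four-wise independent uniform signs. This is possible with $M=O(n^2)$~\cite{Alon1986}. For $Y=p^\tr B_i$ with $i$ uniform in $\{1,\ldots,M\}$, we have $\mathbb EY^2=\Vert p\Vert^2$ and $\mathbb EY^4\le3\Vert p\Vert^4$. H\"older's inequality then gives
\begin{equation}
\label{eq::khinchin}
\frac1M\sum_{i=1}^M|p^\tr B_i|\ge\frac{\Vert p\Vert}{\sqrt3}\ge\frac\kappa n\Vert p\Vert_1,
\qquad\kappa\defeq\sqrt{n/3}.
\end{equation}
Put $J=\lceil\kappa\rceil$, $N=(J+1)n$, and $d_0=\kappa(n-1)/(Jn)\le1$. As before, only the local input is tightened:
\[
b_{k,0}=d_0\quad(k<n),\qquad b_{k,0}=d_0\,\frac{k\bmod n}{n-1}\quad(n\le k<N).
\]
Its contribution to $G_b(p)$ is
\[
d_0(J+1)|p_1|-\frac{d_0J}{n-1}\bigl(\Vert p\Vert_1-|p_1|\bigr)=(d_0+\kappa)|p_1|-\frac\kappa n\Vert p\Vert_1 .
\]
Since $A^N=I$, the other inputs contribute the left-hand side of~\eqref{eq::khinchin}. The schedule therefore tolerates $d_0+\kappa$, and~\eqref{eq::ringmono} yields
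\[
\frac{\rfree}{\rmono}\ge\frac{d_0+\kappa}{d_0+1}\ge\frac{1+\sqrt{n/3}}2 .
\]
This gain needs $O(n^2)$ inputs and a horizon $N=O(n^{3/2})$. It shows that the order $\sqrt n$ in Proposition~\ref{prop::sqrt} is sharp, even for errors that enter through a single input.

\section{Conclusions and Outlook}

Constraint margins do not have to grow along the horizon, and requiring them to grow can reduce the tolerable error by a factor proportional to the state dimension. For input-constrained plants without exponentially unstable modes, separable non-monotone margins approach the tolerance of the best nonlinear controller. This holds directly for box-bounded input errors, and with virtual inputs for all zonotopic errors.

Three matters are left open. State constraints destroy the additive structure behind Lemma~\ref{lem::exact}, and we have no exact formula for that case. The horizon in Theorem~\ref{thm::optimal} depends on the recurrence times of the free motion and has not been optimized. Finally, convergence has been obtained by the scaling in Remark~\ref{rem::convergence}, and we do not know which stage costs stabilize~\eqref{eq::mpc} under a fixed non-monotone schedule.

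\end{document}
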